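\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vol}{vol}

\title{How degenerate must the parametrization of a neural network be\\ to have no bad local minima?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berner, Elbr\"achter, and Grohs proposed to study neural network training on sets of parameters where the realization map is inverse stable, with the aim of showing that local minima are almost optimal at a size independent of the number of samples. We determine when this can be achieved for all local minima. For smooth parametrizations there is a universal obstruction. If a model with $P$ parameters is inverse stable with H\"older exponent $\alpha$ and all its local minima are almost optimal for a convex class of functions, then that class lies close to a linear space of dimension about $P^{\max\{2,\lfloor1/\alpha\rfloor\}}$. This holds for every architecture and all tame constraints and regularizers; without tameness the exponent is at most $2/\alpha$. The bound is attained. For the convex hull of the signed parities in $d$ variables, fixed $\alpha\le1/2$, and activation functions such as $\tanh$ or softplus, the least number of parameters is $2^{d/\lfloor1/\alpha\rfloor}$ up to a polynomial factor. For the ReLU it is polynomial in $d$. More generally, after a polynomial widening, ReLU networks of any depth admit a restricted parametrization which is inverse stable in $L^2$ with width-independent constants, in which all smooth convex losses are almost convex, and on which, after adding a small fixed penalty, all local minima are almost optimal.
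\end{abstract}

\section{Introduction and Motivation}\label{sec:intro}
The usual losses in machine learning are convex in the function computed by a network, but not in its weights. Berner, Elbr\"achter, and Grohs~\cite{BEG} suggested a way to transfer the convexity. One discards degenerate parameters until the realization map becomes \emph{inverse stable}, so that nearby functions have nearby parameters. They showed that, under uniform inverse stability, local minima of a prescribed radius are almost optimal in all sufficiently large architectures, with no overparametrization relative to the sample. They established inverse stability for shallow ReLU networks in a Sobolev norm, and asked about deep networks, weaker norms, and other activation functions.

The question behind this program is whether one can have three things at once: a non-degenerate parametrization, no bad local minima, and the advantage of neural networks over linear approximation. We answer it for local minima of arbitrary radius. Theorem~\ref{thm:obstruction} shows that a model without bad local minima must be
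\begin{enumerate}[label=A.\arabic*]
\item at most polynomially smaller than a linear model of comparable accuracy, or
\item degenerate, in that inverse stability fails or has a small exponent, or
\item\label{alt:nonsmooth} non-smooth.
\end{enumerate}
Theorem~\ref{thm:relu} shows that ReLU networks of any depth can make full use of~\ref{alt:nonsmooth}. Theorem~\ref{thm:law} combines both directions into a sharp relation between size and degeneracy, and into an exponential separation of the ReLU from smooth activation functions.

Bad local minima have been constructed for many specific problems, typically by choosing the residual orthogonal to the available variations of the network~\cite{CK,DLS}. We use this device too. The new point is that no choice of architecture, constraint, or regularizer avoids them, and that the exponent of inverse stability determines the threshold. The closest precedent comes from geometry. Kuiper~\cite{Kuiper} proved that a tightly immersed smooth $P$-manifold spans at most $P(P+3)/2$ dimensions, while Banchoff~\cite{Banchoff} found tight polyhedral surfaces of arbitrarily large codimension. Related limitations are known for low-rank factorizations and smooth lifts~\cite{LKB,WW}, and for shallow networks in terms of the span of their neurons~\cite{VBB}.

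On the positive side, local minima with a vanishing subnetwork are optimal~\cite{HV}, suitable regularizers remove bad minima at widths exceeding the sample size~\cite{LSS}, and concave penalties produce sparse, accurate local solutions in a space of measures~\cite{PP}. At sample-independent widths there are bounds on barriers and valleys~\cite{FB,VBB}, and convex formulations are available at infinite width or by enumerating activation patterns~\cite{Bach,PE}. None of these results provides inverse stability. It fails on the full parameter space in the uniform norm~\cite{PRV}, and holds locally at irreducible shallow $\tanh$ networks~\cite{BGMP}.

\subsection{Inverse stability and benign models}
Let $\mu$ be a probability measure on $\R^d$ with finite second moment, for instance the empirical measure of the training inputs, and let $\|\cdot\|$ be the norm of $H:=L^2(\mu)$. For an architecture $N=(d,N_1,\dots,N_{L-1},1)$ of depth $L\ge2$, let $\cP_N$ be the space of its weights and biases $\Theta=((A_\ell,b_\ell))_{\ell=1}^L$, with the maximum norm $\|\cdot\|_\infty$. The realization with activation function $\sigma$ is
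\begin{equation}
\cR_\sigma(\Theta):=W_L\circ\sigma\circ\dots\circ\sigma\circ W_1,\qquad W_\ell(x):=A_\ell x+b_\ell .
\end{equation}
We write $\rho(x):=\max\{x,0\}$ and $[M]:=\{1,\dots,M\}$, and $C$ denotes absolute constants. Our lower bounds do not use the network structure, so we work with a more general notion.

\begin{definition}[Model]
A \emph{model with $P$ parameters} consists of a continuous map $\cR\colon\R^P\to H$, a non-empty set $\Omega\subseteq\R^P$, and a regularizer $\Lambda\colon\Omega\to[0,\infty)$ with compact sublevel sets. It is
\begin{enumerate}
\item \emph{smooth} if $\cR$ is of class $C^\infty$,
\item \emph{tame} if $\dim H<\infty$ and $\cR,\Omega,\Lambda$ are definable in one o-minimal expansion of the real field,
\item \emph{$(s,\alpha)$ inverse stable}, as in~\cite{BEG}, if every $\Gamma\in\Omega$ and $g\in\cR(\Omega)$ admit $\Phi\in\Omega$ with
\begin{equation}
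\cR(\Phi)=g\quad\text{and}\quad\|\Phi-\Gamma\|_\infty\le s\|g-\cR(\Gamma)\|^\alpha .
\end{equation}
\end{enumerate}
\end{definition}

This covers weight decay, barrier functions, and compact constraints. Smoothness concerns only $\cR$, not $\Omega$ or $\Lambda$. On a finite sample, everything described by finitely many polynomial and exponential expressions and inequalities is tame~\cite{vdD,Wilkie}. In particular this includes the ReLU, $\tanh$, sigmoid, and softplus.

A loss $\L\colon H\to\R$ is \emph{admissible} if it is convex and differentiable, $\nabla\L$ is $1$-Lipschitz, and $\|\nabla\L(0)\|\le1$. Examples are the logistic loss and the squared error $\frac12\|g-y\|^2$ with labels $\|y\|\le1$.

\begin{definition}[Benign model]
A model is \emph{$\eps$-benign} for $S\subseteq H$ if, for every admissible $\L$, every local minimum $\Gamma_*$ of $\L\circ\cR+\Lambda$ on $\Omega$ satisfies
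\begin{equation}
\L(\cR(\Gamma_*))\le\inf_{f\in S}\L(f)+\eps .
\end{equation}
\end{definition}

The model may depend on $S$ and $\mu$, but it is fixed before the labels are seen. In contrast to~\cite[Theorem 1.3]{BEG}, there is no condition on the radius of $\Gamma_*$.

\subsection{Implications for neural network optimization}
The consequences are easiest to state for the uniform measure on $\{-1,1\}^d$. The parities $\chi_I(x):=\prod_{i\in I}x_i$, $I\subseteq[d]$, form an orthonormal basis of $H$, and
\begin{equation}
S_d:=\conv\{\pm\chi_I\colon I\subseteq[d]\}
\end{equation}
is a discrete analogue of a Barron class. Each parity depends on one linear form taking at most $d+1$ values, so $d+1$ neurons with any continuous non-polynomial activation function can compute it.

Let $P_\sigma(d,\alpha)$ be the least $\dim\cP_N$, over architectures of all depths, for which some $\Omega\subseteq\cP_N$ and $\Lambda$ make $(\cR_\sigma,\Omega,\Lambda)$ tame, $\frac1{100}$-benign for $S_d$, and $(s,\alpha)$ inverse stable for some $s$.

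\begin{theorem}[Size versus degeneracy]\label{thm:law}
Let $d\ge2$, $\alpha\in(0,\frac12]$, and $k:=\lfloor1/\alpha\rfloor$. For every smooth, non-polynomial $\sigma$ which is definable in an o-minimal structure it holds that
\begin{equation}
2^{(d-2)/k}-1\ \le\ P_\sigma(d,\alpha)\ \le\ Ck2^kd^3\,2^{d/k}.
\end{equation}
For the ReLU it holds that $P_\rho(d,\alpha)\le Cd^5$.
\end{theorem}

The proof is in Appendix~\ref{app:1}. At the exponent $1/2$ of~\cite{BEG}, smooth networks thus need about $2^{d/2}$ parameters, however large the constant $s$ may be. A benign smooth network of polynomial size is only possible with $\alpha=O(\log d/d)$.

\section{Obstacles to benign landscapes - smooth parametrizations}\label{sec:obstacles}
The proofs for this section are collected in Appendix~\ref{app:2}. For a smooth model let
\begin{equation}
V_k(\Gamma):=\spn\{\partial^\beta\cR(\Gamma)\colon|\beta|\le k\},\qquad\dim V_k(\Gamma)\le(P+1)^k .
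\end{equation}
Inverse stability and Taylor's theorem show that, as $g\in\cR(\Omega)$ tends to $\cR(\Gamma)$,
\begin{equation}\label{eq:taylor}
\dist(g,V_k(\Gamma))=O\big(\|g-\cR(\Gamma)\|^{\alpha(k+1)}\big),
\end{equation}
uniformly for $\Gamma$ in bounded subsets of $\Omega$. This limits the number of directions in which a realization can move.

\begin{example}[A star with $M$ rays]\label{ex:star}
Let $g_1,\dots,g_M$ be linearly independent, and suppose that $\cR(\Omega)$ contains the segments from $0$ to each $g_i$. Apply~\eqref{eq:taylor} with $\cR(\Gamma)=0$, $g=tg_i$, and $k=\lfloor1/\alpha\rfloor$. Letting $t\to0$ gives $g_i\in V_k(\Gamma)$, and hence $M\le(P+1)^k$. In contrast, a single ReLU neuron produces all rays $t\rho(\langle a,\cdot\rangle)=\sqrt t\,\rho(\langle\sqrt t\,a,\cdot\rangle)$ from one point of its parameter space.
\end{example}

A benign model need not contain such a star. It is nevertheless subject to almost the same count.

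\begin{theorem}[Benign smooth models have linear competitors]\label{thm:obstruction}
Let $S$ be a convex subset of the unit ball of $H$ with $0\in S$, let $\eps\in(0,\frac14]$, and let $\alpha\in(0,1]$. Assume that some smooth, $(s,\alpha)$ inverse stable model with $P$ parameters is $\eps$-benign for $S$. Then there is a linear space $V\subseteq H$ with
\begin{equation}
\sup_{f\in S}\dist(f,V)\le6\sqrt\eps\qquad\text{and}\qquad\dim V\le(P+1)^{\lfloor2/\alpha\rfloor}.
\end{equation}
If the model is tame, such a space exists with $\dim V\le(P+1)^{\lfloor1/\alpha\rfloor}+(P+1)^2$.
\end{theorem}

The proof finds a parameter which remains a local minimum when the labels are moved in any direction orthogonal to $V$. For the tame bound we use that, for generic labels, the objective grows linearly away from a manifold of dimension at most $P$ and quadratically along it. This behavior is known in semi-algebraic optimization~\cite{DIL}, and we prove the form we need. Inverse stability controls the directions transversal to the manifold, which gives the first term. The second term is Kuiper's count.

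Every lower bound for Kolmogorov widths now becomes a statement about local minima. For example, on the Euclidean ball in dimension $d\ge2$, the unit ball of the ReLU variation space has $n$-width at least of order $n^{-3/(2d)}$~\cite{SX}. Smooth inverse stable models can therefore be $\eps$-benign for it only if $\eps\ge c_d(P+1)^{-6/(\alpha d)}$, which is the curse of dimensionality.

With quantitative assumptions, the local minima which we construct have a definite radius and do not require exceptional labels.

\begin{proposition}[Radius of the bad minima]\label{prop:radius}
Consider a smooth, $(s,\alpha)$ inverse stable model with $\alpha\le1$. Let $\Gamma$ minimize $\frac14\|\cR(\cdot)\|^2+\Lambda$, let $g_0:=\cR(\Gamma)$ and $k:=\lceil3/\alpha\rceil-1$, and let $\Pi$ be the orthogonal projection onto $V_k(\Gamma)$. Assume that the Taylor remainder of order $k$ at $\Gamma$ is bounded by $K\|\Phi-\Gamma\|_\infty^{k+1}$ for $\Phi\in\Omega$, and put $r:=\min\{1,(8Ks^{k+1})^{-1}\}$.

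If $\|h\|\le1$ and $\|\Pi h\|\le r/16$, then the regularized squared error with labels $\frac12g_0+h$ has a local minimum $\Gamma_*$ with
\begin{equation}
\|\cR(\Gamma_*)-g_0\|\le8\|\Pi h\|.
\end{equation}
It is optimal among all $\Phi\in\Omega$ with $\|\cR(\Phi)-\cR(\Gamma_*)\|\le r/2$.
\end{proposition}

On the cube we have $\sum_I\|\Pi\chi_I\|^2\le(P+1)^k$. Hence, if $\alpha$ is fixed and $P,K,s$ are polynomial in $d$, all but polynomially many of the $2^d$ parities are almost entirely missed by a local minimum of inverse polynomial radius.

Non-smoothness alone does not remove the obstruction. For shallow ReLU networks on generic inputs, the points which matter are those where a neuron vanishes.

\begin{proposition}[Failure without vanishing neurons]\label{prop:dead}
Let $\mu$ be supported on finitely many points, no $d+1$ of which lie in a hyperplane, and let $S,\eps$ be as in Theorem~\ref{thm:obstruction}. Assume that $(\cR_\rho,\Omega,\Lambda)$ with $\Omega\subseteq\cP_{(d,m,1)}$ is $\eps$-benign for $S$, and that throughout $\Omega$ every hidden neuron has a non-zero incoming weight or bias. Then $S$ lies within distance $6\sqrt\eps$ of a linear space of dimension at most $m(2d+1)+1$.
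\end{proposition}

\section{Benign landscapes for ReLU networks of any depth}\label{sec:relu}
We now show that vanishing neurons suffice, and that they are compatible with inverse stability. For an architecture $N$, let $N^{(m)}$ be obtained by multiplying all hidden widths by $m$. We assume that output biases are zero, which costs at most one additional neuron in the last hidden layer.

\begin{theorem}[Inverse stable, almost convex, and benign]\label{thm:relu}
Let $N$ have depth $L$, let $M\ge2$, and let $\Theta_1,\dots,\Theta_M\in\cP_N$ have zero output bias, $\|\Theta_i\|_\infty\le B$, and $\|\cR_\rho(\Theta_i)\|\le1$. Let $S$ be the convex hull of their realizations and $\eps\in(0,1)$. Then there exist
\begin{equation}
m\le C(\eps^{-2}\log M)^3,
\end{equation}
a convex polytope $Y$, a homeomorphism $\Psi$ from $Y$ onto a set $\Omega\subseteq\cP_{N^{(m)}}$, and a continuous $\Lambda\colon\Omega\to[0,\eps]$ such that the following holds for $\cR=\cR_\rho$.
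\begin{enumerate}
\item\label{it:stable} For all $\Phi,\Gamma\in\Omega$ we have $\|\Phi-\Gamma\|_\infty\le2B\|\cR(\Phi)-\cR(\Gamma)\|^{1/L}$.
\item\label{it:linear} The Hausdorff distance between $\cR(\Omega)$ and $S$ is at most $\eps$. For every finite convex combination of points $y_j\in Y$,
\begin{equation}
\Big\|\cR\Big(\Psi\Big(\sum_j\lambda_jy_j\Big)\Big)-\sum_j\lambda_j\cR(\Psi(y_j))\Big\|\le\eps .
\end{equation}
\item\label{it:convex} For every admissible $\L$, the function $(\L\circ\cR+\Lambda)\circ\Psi$ differs by at most $\eps$ from a convex function on $Y$.
\item\label{it:benign} The model $(\cR,\Omega,\Lambda)$ is $\eps$-benign for $S$.
\end{enumerate}
If $\dim H<\infty$, the model is tame.
\end{theorem}

The proof is in Appendix~\ref{app:3}. Since $M$ enters only logarithmically, the theorem applies to whole architectures. If $\cR_\rho$ is $K$-Lipschitz on the parameters bounded by $B$, their realizations of norm at most one contain an $\eps$-net with $\log M\le\dim\cP_N\cdot\log\lceil2BK/\eps\rceil$. Every local minimum of the resulting model is then within $3\eps$ of the best loss among all these networks and all their ensembles. The number of samples does not enter the bound on $m$.

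Compared with~\cite[Theorems 1.3 and 3.3]{BEG}, the depth is arbitrary, the size is quantified, and no radius is required. Moreover, inverse stability holds in the norm which the loss sees, and so also in the uniform norm on the support of $\mu$. In return, the functions in $S$ are retained only up to $\eps$, and $\Omega$ depends on $\mu$.

The construction places the given networks at the vertices of a polytope, using two groups of coordinates. The first is a random linear sketch of the realization, as in the theory of Gelfand and stable manifold widths~\cite{CP,CDPW}. It makes interpolation on any triangulation almost linear. The second is the moment curve, which makes all small sets of vertices into faces~\cite{Gale}. A concave penalty, in the spirit of~\cite{PP}, confines local minima to these faces. From there every given network can be switched on, and the optimality argument of~\cite{HV} applies. Finally, a small perturbation of the given networks makes their coefficients stably recoverable from the realization.

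\section{Outlook}
Theorem~\ref{thm:relu} is an existence result. Its set $\Omega$ may have exponentially many cells, and finding a descent direction may require searching all $M$ networks. Some such cost is to be expected, as parities are hard to learn from statistical queries~\cite{Kearns}. In particular, inverse stability, almost convexity, and the absence of bad local minima can hold together for a class which is hard in this sense. An explanation of efficient training has to use more than these three properties.

Theorem~\ref{thm:obstruction} concerns models which are benign for all labels. It does not exclude favorable landscapes for special targets, or a favorable initialization. It would be interesting to find the corresponding relation between size and degeneracy for structured families of targets.

Two quantitative questions remain open. We do not know whether models which are not tame can exploit the gap between the exponents $1/\alpha$ and $2/\alpha$, and we have not optimized the polynomial in Theorem~\ref{thm:relu}.

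\appendix
\section{Appendix - Proofs and Additional Material}

\subsection{Section~\ref{sec:intro}}\label{app:1}
The following proof uses Theorems~\ref{thm:obstruction} and~\ref{thm:relu} and Proposition~\ref{prop:blocks}, which are proved independently below.

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\textbf{Lower bound.} Theorem~\ref{thm:obstruction} gives a space $V$ with $\dim V\le2(P+1)^k$ and $\dist(\chi_I,V)^2\le0.36$ for all $I$. As the parities are an orthonormal basis,
\[
2^d-\dim V=\sum_I\dist(\chi_I,V)^2\le2^{d-1}.
\]
Thus $(P+1)^k\ge2^{d-2}$.

For the upper bounds, note that on a bounded realization space inverse stability with one exponent implies it with every smaller exponent.

\textbf{The ReLU.} Piecewise linear interpolation in $z=\sum_{i\in I}x_i$ represents $\pm\chi_I$ as
\[
\pm\rho(1)+\sum_{l=0}^{|I|-1}c_l\,\rho(z+|I|-2l),\qquad|c_l|\le2 .
\]
Apply Theorem~\ref{thm:relu} with $N=(d,d+1,1)$ and $M=2^{d+1}$. Then $m\le Cd^3$ and $\dim\cP_{N^{(m)}}\le Cd^5$.

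\textbf{Smooth activation functions.} Split $[d]$ into $k$ possibly empty groups $D_j$ of size at most $\lceil d/k\rceil$. Ridge functions built from a continuous non-polynomial $\sigma$ span a dense subspace of the continuous functions on any compact set~\cite{LLPS}. So $2^{|D_j|}$ neurons can be chosen to span all functions of $(x_i)_{i\in D_j}$ on the cube. We fix these neurons, at most $2k2^{d/k}$ in total, as the first hidden layer and call its output $z(x)$.

Choose $b$ with $\sigma^{(k)}(b)\ne0$ and put
\[
\pi(u):=2^{-k}\sum_{\omega\in\{-1,1\}^k}\omega_1\cdots\omega_k\,\sigma\big(b+u(\omega_1+\dots+\omega_k)\big).
\]
The average of $\omega_1\cdots\omega_k(\omega_1+\dots+\omega_k)^l$ is $0$ for $l<k$ and $k!$ for $l=k$. Hence $\pi(u)=u^k\tilde\pi(u)$ with $\tilde\pi$ smooth and $\tilde\pi(0)\neq0$. For small $u_0>0$, the map $u\mapsto(\pi(u)/\pi(u_0))^{1/k}$ is therefore a diffeomorphism from $[0,u_0]$ to $[0,1]$. Consequently, the solution $u(t)\in[0,u_0]$ of $\pi(u(t))=t\pi(u_0)$ is definable and $\frac1k$-H\"older on $[0,1]$, with $u(0)=0$.

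A block consists of $2^k$ neurons of the second hidden layer, with incoming weights $\theta=(\theta_\omega)_\omega$ and fixed biases and output weights:
\[
\cB(\theta):=\frac{2^{-k}}{\pi(u_0)}\sum_\omega\omega_1\cdots\omega_k\,\sigma(b+\langle\theta_\omega,z(\cdot)\rangle).
\]
Write a signed parity as $g=f_1\cdots f_k$, where $f_j=\langle v_j,z(\cdot)\rangle$ takes values in $\{-1,1\}$. For $t\in[0,1]$ set $\theta_\omega(t):=u(t)\sum_j\omega_jv_j$. Substituting $\omega_jf_j(x)$ for $\omega_j$ shows $\cB(\theta(t))=tg$. For $t<0$ use $u(|t|)$ and replace $v_1$ by $-v_1$.

Proposition~\ref{prop:blocks} now gives a tame, benign model with exponent $1/k$ and $m\le Cd^3$ blocks. It lies in an architecture $(d,N_1,2^km,1)$ with $N_1\le2k2^{d/k}$, all other parameters being constant on $\Omega$. This architecture has at most $Ck2^kd^32^{d/k}$ parameters.
\end{proof}

\subsection{Section~\ref{sec:obstacles}}\label{app:2}
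\subsubsection{Additional Material}
Up to an additive constant, the regularized squared error with labels $y$ is
\begin{equation}
F_y(\Phi):=\tfrac12\|\cR(\Phi)\|^2-\langle y,\cR(\Phi)\rangle+\Lambda(\Phi).
\end{equation}
Since $\Lambda$ has compact sublevel sets, $F_y$ attains its minimum on every non-empty relatively closed subset of $\Omega$. The same holds for $\frac14\|\cR(\cdot)\|^2+\Lambda$.

\begin{lemma}[From local minima to linear approximation]\label{lem:blind}
Let $S,\eps$ be as in Theorem~\ref{thm:obstruction}, and let a model be $\eps$-benign for $S$. Let $\Gamma\in\Omega$, let $\|y_0\|\le\sqrt\eps$, and let $V$ be a finite-dimensional space containing $\cR(\Gamma)$ and $y_0$. If $\Gamma$ is a local minimum of $F_{y_0+h}$ for every $h\perp V$, then $\dist(f,V)\le6\sqrt\eps$ for all $f\in S$.
\end{lemma}
\begin{proof}
Let $\delta:=\dist(f,V)>0$. Choose $h\perp V$ with $\|h\|=\frac12$ and $\langle h,f\rangle=\delta/2$. The loss $\L(g)=\frac12\|g-y_0-h\|^2$ is admissible and $\L(\cR(\Gamma))\ge\frac12\|h\|^2$. For $t:=\delta/4$ we have $tf\in S$ and
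\[
\L(tf)=\tfrac12\|h\|^2-\tfrac{t\delta}2+\tfrac12\|tf-y_0\|^2\le\tfrac12\|h\|^2-\tfrac{t\delta}2+t^2+\eps=\tfrac12\|h\|^2-\tfrac{\delta^2}{16}+\eps .
\]
Since the model is benign, $\delta^2\le32\eps$.
\end{proof}

\begin{lemma}[Quadratic growth]\label{lem:growth}
Let $\Gamma$ minimize $\frac14\|\cR(\cdot)\|^2+\Lambda$, and put $g_0:=\cR(\Gamma)$ and $y_0:=g_0/2$. Then for all $h\in H$, $\Phi\in\Omega$, and $g=\cR(\Phi)$,
\begin{equation}\label{eq:growth}
F_{y_0+h}(\Phi)-F_{y_0+h}(\Gamma)\ge\tfrac14\|g-g_0\|^2-\langle h,g-g_0\rangle .
\end{equation}
If the model is $\eps$-benign for a set containing $0$, then $\|y_0\|\le\sqrt\eps$.
\end{lemma}
\begin{proof}
The inequality follows from
\[
F_{y_0}(\Phi)=\big(\tfrac14\|g\|^2+\Lambda(\Phi)\big)+\tfrac14\|g-g_0\|^2-\tfrac14\|g_0\|^2 .
\]
For the last claim, the loss $\frac14\|\cdot\|^2$ is admissible, so that $\frac14\|g_0\|^2\le\eps$.
\end{proof}

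\subsubsection{Proofs}
\begin{proof}[Proof of Theorem~\ref{thm:obstruction}, general case]
Take $\Gamma,g_0,y_0$ from Lemma~\ref{lem:growth}, and let $k:=\lfloor2/\alpha\rfloor$ and $V:=V_k(\Gamma)$. This space contains $g_0$ and $y_0$. Since $\alpha(k+1)>2$, equation~\eqref{eq:taylor} gives $\langle h,g-g_0\rangle=o(\|g-g_0\|^2)$ for $h\perp V$ and $g\in\cR(\Omega)$. By~\eqref{eq:growth} and the continuity of $\cR$, the point $\Gamma$ is a local minimum of $F_{y_0+h}$. Lemma~\ref{lem:blind} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}, tame case]
Let $k:=\lfloor1/\alpha\rfloor$. We use two standard facts~\cite[Chapters 6 and 7]{vdD}. Every definable family of non-empty sets has a definable selection, and every definable map on an open set is $C^3$ on a dense open subset.

\textbf{Step 1: Generic labels.} The function $v(y):=-\min_\Omega F_y$ is finite, convex, and definable. Select minimizers $\Gamma(y)$ definably. Then $\gamma(y):=\cR(\Gamma(y))$ is a subgradient of $v$ at $y$. Let $\Pi(y)$ be the orthogonal projection onto $V_k(\Gamma(y))$, which is also definable.

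There are thus $y_0$ with $\|y_0\|\le\sqrt\eps$ and an open neighborhood $U$ of $y_0$ on which $v$ is $C^3$, the maps $\Gamma(\cdot)$ and $\Pi(\cdot)$ are continuous, and $\nabla^2v$ has constant rank. On $U$ we have $\gamma=\nabla v$. By the constant rank theorem we may shrink $U$ so that $\cM:=\gamma(U)$ is an embedded $C^2$ submanifold and $\gamma\colon U\to\cM$ is a submersion. As $\cM\subseteq\cR(\R^P)$, its dimension is at most $P$. Since the Hessian is symmetric, the normal space of $\cM$ at $\gamma(y)$ is $\ker\nabla^2v(y)$.

Fix $c,K>0$ such that the ball of radius $2c$ about $y_0$ lies in $U$ and $\gamma$ is $K$-Lipschitz on it. Write $\Gamma:=\Gamma(y_0)$ and $g_0:=\gamma(y_0)$.

\textbf{Step 2: The fibers of $\gamma$ are flat.} We claim that
\begin{equation}\label{eq:flat}
\gamma(y+\nu)=\gamma(y)\quad\text{whenever }\nu\in\ker\nabla^2v(y)\text{ and }[y,y+\nu]\subseteq U .
\end{equation}
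The set $Z$ of minimizers of $v-\langle\gamma(y),\cdot\rangle$ is closed and convex. The intersection $Z\cap U$ is the fiber of $\gamma$ through $y$, so it is a manifold without boundary whose tangent space at $y$ is $\ker\nabla^2v(y)$. By convexity, $Z$ lies in the affine space $E:=y+\ker\nabla^2v(y)$. The manifold $Z\cap U$ has the dimension of $E$, and is therefore both open and closed in $E\cap U$. This proves~\eqref{eq:flat}.

\textbf{Step 3: Growth of the objective.} Let $\Phi\in\Omega$, $g:=\cR(\Phi)$, and $e(\Phi):=F_{y_0}(\Phi)-F_{y_0}(\Gamma)$. For $y\in U$, the bound $F_y(\Phi)\ge-v(y)$ and the subgradient inequality give
\begin{equation}\label{eq:dual}
e(\Phi)\ge v(y_0)-v(y)+\langle y-y_0,g\rangle\ge\langle y-y_0,g-\gamma(y)\rangle .
\end{equation}
From now on let $g$ be sufficiently close to $g_0$. Taking $y=y_0+(g-g_0)/(2K)$ yields
\begin{equation}\label{eq:quad}
e(\Phi)\ge\tfrac1{4K}\|g-g_0\|^2 .
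\end{equation}
Let $g_1$ be a point of $\cM$ nearest to $g$. Then $\|g_1-g_0\|\le2\|g-g_0\|$, and $g-g_1$ is normal to $\cM$ at $g_1$. Since submersions are open, we can write $g_1=\gamma(y_1)$ with $y_1\to y_0$ as $g\to g_0$. If $g\ne g_1$, take $y=y_1+c(g-g_1)/\|g-g_1\|$ in~\eqref{eq:dual}. By~\eqref{eq:flat} we have $\gamma(y)=g_1$, and so
\begin{equation}\label{eq:lin}
e(\Phi)\ge(c-\|y_1-y_0\|)\|g-g_1\|\ge\tfrac c2\|g-g_1\| .
\end{equation}
For $g=g_1$ this holds trivially.

\textbf{Step 4: Moving the labels.} Let $V$ be spanned by $V_k(\Gamma)$, by $y_0$, and by the first and second derivatives at $g_0$ of a regular $C^2$ parametrization of $\cM$. Then
\[
\dim V\le(P+1)^k+\tbinom{P+2}2\le(P+1)^k+(P+1)^2 .
\]
Let $h\perp V$. Taylor expansion on $\cM$ gives $\langle h,g_1-g_0\rangle=o(\|g-g_0\|^2)$. Next, apply~\eqref{eq:taylor} at the point $\Gamma(y_1)$, which stays bounded and has realization $g_1$. This gives
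\[
|\langle h,g-g_1\rangle|\le\|\Pi(y_1)h\|\,\|g-g_1\|+O\big(\|g-g_1\|^{\alpha(k+1)}\big)=o(\|g-g_1\|),
\]
because $\Pi(y_1)h\to\Pi(y_0)h=0$ and $\alpha(k+1)>1$. Together with~\eqref{eq:quad} and~\eqref{eq:lin}, we obtain $|\langle h,g-g_0\rangle|\le e(\Phi)$ for $g$ near $g_0$. Hence
\[
F_{y_0+h}(\Phi)-F_{y_0+h}(\Gamma)=e(\Phi)-\langle h,g-g_0\rangle\ge0
\]
for $\Phi$ near $\Gamma$, and Lemma~\ref{lem:blind} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radius}]
Let $g=\cR(\Phi)$ with $\Phi\in\Omega$ and $\delta:=\|g-g_0\|\le r$. Inverse stability and $\alpha(k+1)\ge3$ give $\dist(g,V_k(\Gamma))\le Ks^{k+1}\delta^3\le\delta^2/8$. By~\eqref{eq:growth},
\[
F_{g_0/2+h}(\Phi)-F_{g_0/2+h}(\Gamma)\ge\tfrac18\delta^2-\|\Pi h\|\delta .
\]
Therefore a minimizer $\Gamma_*$ of $F_{g_0/2+h}$ on $\{\Phi\in\Omega\colon\|\cR(\Phi)-g_0\|\le r\}$ satisfies $\|\cR(\Gamma_*)-g_0\|\le8\|\Pi h\|\le r/2$. This set then contains all $\Phi\in\Omega$ with $\|\cR(\Phi)-\cR(\Gamma_*)\|\le r/2$.
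\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dead}]
Take $\Gamma$ from Lemma~\ref{lem:growth}. Let $X_j$ be the set of inputs at which its $j$-th preactivation is positive. Each preactivation vanishes at no more than $d$ inputs, and all other signs are constant near $\Gamma$. So all realizations of parameters near $\Gamma$ lie in the space $V$ spanned by the constant function, the functions $\mathbf 1_{X_j}$ and $x_l\mathbf 1_{X_j}$, and the indicators of these at most $md$ exceptional inputs. For $h\perp V$ the last term in~\eqref{eq:growth} vanishes near $\Gamma$, and Lemma~\ref{lem:blind} applies.
\end{proof}

\subsection{Section~\ref{sec:relu}}\label{app:3}
\subsubsection{Additional Material}
We use the following known facts, where $|\cdot|$ denotes the Euclidean norm.
\begin{enumerate}[label=F.\arabic*]
\item\label{f:sketch} For a bounded subset $X$ of a Euclidean space and $n\in\N$, there is a linear map $G$ into $\R^n$ with
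\[
\sup_{x\in X}\big||Gx|-|x|\big|\le Cn^{-1/2}\,\mathbb E\sup_{x\in X}|\langle\xi,x\rangle|,
\]
where $\xi$ is standard Gaussian~\cite[Theorem 9.1.1]{Vershynin}. If $X$ lies in the symmetric convex hull of $M$ vectors of norm at most $R$, the expectation is at most $R\sqrt{2\log(2M)}$.
\item\label{f:proj} If $T$ is the orthogonal projection onto a uniformly random $q$-dimensional subspace of $\R^Q$, $q<Q$, then for each $x$ the event $|Tx|^2>\frac{4q}Q|x|^2$ has probability at most $e^{-q/2}$~\cite[Lemma 2.2]{DG}.
\item\label{f:tri} The convex hull of a finite set has a triangulation with vertices in that set~\cite[Chapter 2]{DRS}.
\end{enumerate}

\begin{proposition}[Construction from blocks]\label{prop:blocks}
Let $g_1,\dots,g_M$, $M\ge2$, lie in the unit ball of $H$, and let $S$ be their convex hull. Let $\cB\colon\R^p\to H$ be continuous, and let $\theta_i\colon[-1,1]\to\R^p$ satisfy
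\begin{equation}\label{eq:curves}
\theta_i(0)=0,\qquad\cB(\theta_i(t))=tg_i,\qquad\|\theta_i(t)-\theta_i(t')\|_\infty\le B|t-t'|^\alpha\ \text{ if }tt'\ge0 .
\end{equation}
Then for $\eps\in(0,1)$ there are $m,Y,\Psi,\Lambda$, and $\Omega\subseteq(\R^p)^m$ as in Theorem~\ref{thm:relu}, satisfying Claims~\ref{it:stable}--\ref{it:benign} for
\[
\cR(\theta^1,\dots,\theta^m):=\cB(\theta^1)+\dots+\cB(\theta^m),
\]
with $\alpha$ in place of $1/L$. If $\dim H<\infty$ and $\cB$ and the $\theta_i$ are definable, the model is tame.
\end{proposition}

\begin{proof}
For a sufficiently large absolute constant $C_1$, put
\begin{gather*}
\eta:=\eps/30,\qquad\kappa:=\lceil1/\eta\rceil+2,\qquad n_0:=\lceil C_1\eta^{-2}\log M\rceil,\qquad n:=n_0+2\kappa+1,\\
q:=\lceil C_1n\log M\rceil,\qquad Q:=\lceil4q/\eta^2\rceil,\qquad J:=\lceil6\sqrt{2n}/\eta\rceil,\qquad m:=J(n^2+Q).
\end{gather*}
Then $m\le C(\eps^{-2}\log M)^3$. We say that the block $\theta_i(t)$ has index $i$ and coefficient $t$. Unused blocks are set to zero. By~\eqref{eq:curves}, passing through $0$ if necessary, two blocks have distance at most $2B\delta^\alpha$ provided that
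\begin{equation}\label{eq:close}
\begin{gathered}
\text{their indices agree and their coefficients differ by at most }\delta,\\
\text{or both coefficients have modulus at most }\delta .
\end{gathered}
\end{equation}

\textbf{Step 1: A well-conditioned subspace.} Among the sets $I\subseteq[M]$ with $|I|\le Q$, choose one which maximizes $\eta^{-|I|}\vol(I)$. Here $\vol(I)$ is the volume of the parallelepiped spanned by $(g_i)_{i\in I}$, and $\vol(\emptyset)=1$. Let $E:=\spn\{g_i\colon i\in I\}$. Comparison with $I\setminus\{i\}$ shows that each $g_i$, $i\in I$, has distance at least $\eta$ from the span of the others. Hence
\begin{equation}\label{eq:coef}
\max_{i\in I}|c_i|\le\eta^{-1}\Big\|\sum_{i\in I}c_ig_i\Big\|\qquad\text{for all }c\in\R^I.
\end{equation}

Suppose first that $|I|<Q$. Comparison with $I\cup\{i\}$ shows $\dist(g_i,E)\le\eta$ for all $i$, and a linear model suffices. Let $Y$ be the orthogonal projection of $S$ onto $E$. For $y=\sum_{i\in I}c_ig_i\in Y$, let $\Psi(y)$ consist of $J$ copies of each block $\theta_i(c_i/J)$, and let $\Lambda=0$. Then $\cR(\Psi(y))=y$. Since $J\ge1/\eta$, the coefficients lie in $[-1,1]$, and Claim~\ref{it:stable} follows from~\eqref{eq:close} and~\eqref{eq:coef}. Claims~\ref{it:linear} and~\ref{it:convex} are immediate. Local minima are global by convexity, and admissible losses are $2$-Lipschitz on the unit ball, which gives Claim~\ref{it:benign}.

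For the rest of the proof let $|I|=Q$.

\textbf{Step 2: Making coefficients recoverable.} By~\ref{f:proj} in $E$ and a union bound, there is an orthogonal projection $T$ onto a $q$-dimensional subspace of $E$ with $\|Tg_i\|\le\eta$ for all $i$. Unit vectors in $\R^M$ with at most $2n$ non-zero entries have $\ell^1$-norm at most $\sqrt{2n}$. By~\ref{f:sketch} there is thus a linear map $Z$ from $\R^M$ to the range of $T$ with $\frac12|v|\le\|Zv\|\le2|v|$ whenever $v$ has at most $2n$ non-zero entries. Define
\[
Aw:=\sum_iw_ig_i,\qquad\tilde A:=A-TA+\eta Z,\qquad\tilde g_i:=\tilde Ae_i .
\]
Then $\tilde g_i-g_i\in E$, $\|\tilde g_i-g_i\|\le3\eta$, and $\|\tilde g_i\|\le2$. Since $T\tilde A=\eta Z$, every $v$ with at most $2n$ non-zero entries satisfies
\begin{equation}\label{eq:recover}
3\|v\|_1\le3\sqrt{2n}\,|v|\le6\sqrt{2n}\,\eta^{-1}\|\tilde Av\|\le J\|\tilde Av\| .
\end{equation}

\textbf{Step 3: The polytope.} By~\ref{f:sketch} there is a linear map $G$ from $\spn S$ to $\R^{n_0}$ such that
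\begin{equation}\label{eq:kernel}
f,f'\in S,\quad Gf=Gf'\quad\Longrightarrow\quad\|f-f'\|\le\eta .
\end{equation}
Let $u_i:=(Gg_i,i,i^2,\dots,i^{2\kappa})\in\R^{n-1}$ and $Y:=\conv\{u_1,\dots,u_M\}$, and triangulate $Y$ by~\ref{f:tri}. Let $W$ be the set of probability vectors in $\R^M$ which are supported on the vertices of a simplex of the triangulation. Then $Uw:=\sum_iw_iu_i$ defines a homeomorphism from $W$ to $Y$, with inverse $w(\cdot)$. Each $w\in W$ has at most $n$ non-zero entries.

Moreover, \emph{$W$ contains every probability vector $w$ with at most $\kappa$ non-zero entries.} Indeed, $w':=w(Uw)$ and $w$ have the same moments up to order $2\kappa$ as measures on $[M]$. Integrating the polynomial $\prod_{j\colon w_j>0}(t-j)^2$ shows that $w'$ is supported in the support of $w$. Integrating the Lagrange polynomials of this support then gives $w'=w$.

\textbf{Step 4: The parameters and Claim~\ref{it:stable}.} For $w\in W$ let $w_{(1)}\ge\dots\ge w_{(n+1)}=0$ be its largest entries, padded with zeros if necessary, and put $t_j:=w_{(j)}-w_{(j+1)}$. For $1\le l\le j\le n$ we form a block with coefficient $t_j$. If $t_j>0$, the set of positions of the $j$ largest entries is well defined, and the index of the block is the $l$-th smallest element of this set. The coefficients with index $i$ add up to $w_i$, so these blocks represent $Aw$. We add $Q$ blocks with indices in $I$, whose coefficients are the coordinates of $(\tilde A-A)w\in E$. By~\eqref{eq:coef}, these coordinates are linear functionals of $w$ bounded by $3\|w\|_1$.

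Finally, divide all coefficients by $J$ and repeat each block $J$ times. All coefficients now lie in $[-1,1]$. For $w=w(y)$ this defines $\Psi(y)$, with
\[
\cR(\Psi(y))=\tilde Aw(y).
\]

Let $w,w'\in W$. We have $|t_j-t_j'|\le2\|w-w'\|_\infty$. Suppose that $t_j,t'_j>0$ and that the two sets of $j$ largest entries differ. Choose $i$ only in the first set and $i'$ only in the second. Then
\[
t_j+t'_j\le(w_i-w_{i'})+(w'_{i'}-w'_i)\le2\|w-w'\|_\infty .
\]
A block with coefficient zero can be given any index. So all pairs of corresponding blocks satisfy~\eqref{eq:close} with $\delta=3\|w-w'\|_1/J$. By~\eqref{eq:recover}, $\delta\le\|\tilde Aw-\tilde Aw'\|$, which proves Claim~\ref{it:stable}. The same estimates show that $\Psi$ is continuous and injective. It is therefore a homeomorphism onto $\Omega:=\Psi(Y)$.

\textbf{Step 5: The penalty and Claims~\ref{it:linear} and~\ref{it:convex}.} Let $\varphi(t):=t\max\{\eta-t,0\}$, which is $\eta$-Lipschitz on $[0,1]$, and
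\[
\Lambda(\Psi(y)):=5\sum_i\varphi(w_i(y))\in[0,5\eta].
\]
For every probability vector $\bar w$, the vectors $\bar w$ and $w(U\bar w)$ have the same image under $GA$. By~\eqref{eq:kernel},
\[
\|Aw(U\bar w)-A\bar w\|\le\eta .
\]
On probability vectors $A$ and $\tilde A$ differ by at most $3\eta$. So the Hausdorff distance between $\cR(\Omega)$ and $S$ is at most $4\eta$. Taking $\bar w=\sum_j\lambda_jw(y_j)$ proves the inequality in Claim~\ref{it:linear} with $7\eta$ on the right-hand side.

Admissible losses are $3$-Lipschitz on the ball of radius $2$. Hence $F:=(\L\circ\cR+\Lambda)\circ\Psi$ satisfies
\[
F\Big(\sum_j\lambda_jy_j\Big)\le\sum_j\lambda_jF(y_j)+21\eta+5\eta
\]
for all finite convex combinations. Thus $F$ exceeds its convex envelope by at most $26\eta\le\eps$.

\textbf{Step 6: Claim~\ref{it:benign}.} Let $w\in W$ correspond to a local minimum, and put $g:=\tilde Aw$. Suppose that two entries $w_i,w_j$ lie in $(0,\eta)$. For small $t>0$, both points $w\pm t(e_i-e_j)$ belong to $W$. The corresponding second difference of the loss is at most $t^2\|\tilde g_i-\tilde g_j\|^2\le16t^2$, while that of the penalty equals $-20t^2$. This contradicts local minimality.

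So $w$ has at most $1/\eta+1\le\kappa-1$ non-zero entries. By Step 3, the segment from $w$ to $e_i$ lies in $W$ for \emph{every} $i\in[M]$. Along $w+t(e_i-w)$ the penalty increases by at most $10\eta t$, and local minimality gives
\[
\langle\nabla\L(g),\tilde g_i-g\rangle\ge-10\eta .
\]
Since $\|\nabla\L(g)\|\le3$, it follows that $\langle\nabla\L(g),g_i-g\rangle\ge-19\eta$ for all $i$. By convexity, $\L(f)\ge\L(g)-19\eta$ for all $f\in S$.

Apart from $\cB$ and the curves $\theta_i$, all sets and maps in the construction are semi-algebraic. This proves the assertion about tameness.
\end{proof}

\subsubsection{Proofs}
\begin{proof}[Proof of Theorem~\ref{thm:relu}]
For $\Theta_i=((A_\ell,b_\ell))_{\ell=1}^L$ and $|t|\le1$, let $\theta_i(t)$ have weights $|t|^{1/L}A_\ell$ and biases $|t|^{\ell/L}b_\ell$, with the last weight matrix additionally multiplied by the sign of $t$. Since the ReLU is positively homogeneous and $b_L=0$, we have $\cR_\rho(\theta_i(t))=t\cR_\rho(\Theta_i)$. For $t,t'\in[0,1]$ and $\ell\in[L]$,
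\[
|t^{\ell/L}-(t')^{\ell/L}|\le|t-t'|^{\ell/L}\le|t-t'|^{1/L}.
\]
Thus~\eqref{eq:curves} holds with $\cB=\cR_\rho$ and $\alpha=1/L$.

Any $m$ networks with zero output bias can be combined into one element of $\cP_{N^{(m)}}$ by stacking their first layers, arranging their intermediate layers block-diagonally, and concatenating their output weights. This operation is an isometry for the maximum norm and adds the realizations. The theorem follows from Proposition~\ref{prop:blocks}.
\end{proof}

\end{document}
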